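\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\STr}{STr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\SDet}{SDet}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\nB}{n_{\rm B}}
\newcommand{\nF}{n_{\rm F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\tZ}{\tilde Z}

\begin{document}

\title{The Color-Flavor Transformation\\ by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two sides of the color-flavor transformation are shown to solve the
same differential equation, whose normalized gauge invariant solution is
unique because the operator is a sum of squares. This gives an
elementary proof for ${\rm U}(N)$, ${\rm O}(N)$ and ${\rm Sp}(N)$, with
$\nB$ bosonic and $\nF$ fermionic flavors, in the respective ranges
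$N\ge 2n$, $N\ge 2n+1$ and $N\ge 2n-2$, where $n=\nB-\nF$. When both
kinds of flavor occur, the Berezin integral is taken in explicit
coordinates that fix its boundary terms. Flat coordinates may be used
instead if the inequality holds with $\nB$ in place of $n$.
\end{abstract}

\section{Introduction}

Lattice gauge theories, network models and quantized maps all lead to
the Haar average of an exponential that is bilinear in matter fields.
Zirnbauer's color-flavor transformation \cite{z96,z98} rewrites this
average as an integral over a matrix $Z$ that carries only flavor
indices.

In the proof of \cite{z96,z98,z21} the fields are quantized, and both
sides are recognized as the kernel of the projector on the color
singlets of Fock space. The substance of that argument is Howe duality,
by which the singlets form one irreducible module of the flavor
(super)group, together with the resolution of unity by generalized
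coherent states. Other derivations cover special cases. Fyodorov and
Khoruzhenko \cite{fk} obtain the bosonic ${\rm U}(N)$ formula from Schur
function expansions and the distribution of truncated unitary matrices;
see also \cite{ww}. Altland et al.\ \cite[App.~A]{aghm} give a direct
calculation for a single color.

The proof given here compares the two sides as power series in the
sources. Both satisfy one second order equation, the color side because
$gg^{-1}=1$ and the flavor side by an integration by parts. A two-line
inequality shows that the equation determines the series. No
irreducibility theorem, coherent state, character, or generating set of
invariants is needed, and bosons and fermions are handled by the same
computation. Section 3 contains the whole argument for ${\rm U}(N)$ with
flavors of one kind. Section 4 makes the changes for the other groups,
and Section 5 settles convergence and normalization for mixed flavors.

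The ingredients have a history. The equation is a contracted form of the
Schwinger-Dyson equation for the one-link integral \cite{bg,bn}, and the
fact that one contracted constraint can determine a matrix integral is
stressed in \cite{mmmr}. The operator is a relative of the Bessel
operators of Jordan theory \cite{fko,bc}. The vector field used below is
an infinitesimal M\"obius transformation, so it expresses the same
symmetry as is used in \cite{z96,aghm}. Continuation in the exponent of
the weight is a standard device for bounded symmetric domains
\cite{fko}.

\section{Color-Flavor Transformation}

One boson of one color already shows the mechanism. For numbers
$a,b,\bar a,\bar b$, with $V=\bar aab\bar b$ and $s>1$,
\begin{align*}
\int_0^{2\pi}\frac{d\varphi}{2\pi}\,
 e^{\bar aa e^{i\varphi}+e^{-i\varphi}b\bar b}
 &=\sum_{k\ge0}\frac{V^k}{k!\,k!}\;,\\
\frac{s-1}{\pi}\int_{|z|<1}d^2z\,(1-|z|^2)^{s-2}\,
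 e^{\bar az\bar b+b\bar za}
 &=\sum_{k\ge0}\frac{V^k}{k!\,s(s+1)\cdots(s+k-1)}\;.
\end{align*}
The coefficients of the second series obey $k(k+s-1)f_k=f_{k-1}$, and
those of the first obey the same recursion with $s$ equal to the number
of colors. It is this recursion that will be generalized.

Let there be $N\ge1$ colors $i$, and $\nB+\nF$ flavors $\mu$, with
parity $|\mu|=0$ for bosons and $|\mu|=1$ for fermions. Put
$n=\nB-\nF$. The sources are four matrices
$a=(a_{\mu i})$, $\bar b=(\bar b_{\mu i})$, $b=(b_{i\mu})$,
$\bar a=(\bar a_{i\mu})$, whose entries commute or anticommute according
to $|\mu|$. A bar on a source is only a label. The integration variables
are supermatrices $Z,\tZ$ in flavor space, with
\[
\tZ_{\rm BB}=Z_{\rm BB}^\dagger\;,\qquad
Z_{\rm BB}^\dagger Z_{\rm BB}<1\;,\qquad
\tZ_{\rm FF}=-Z_{\rm FF}^\dagger\;.
\]
To each gauge group $G$ attach two constants and a range:
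\begin{equation}\label{range}
\begin{array}{l|rcl}
G&\theta&\eta&\text{range}\\ \hline
{\rm U}(N)&0&1&N\ge 2n\\
{\rm O}(N)&1&1/2&N\ge 2n+1\\
{\rm Sp}(N),\ N\text{ even}&-1&1/2&N\ge 2n-2
\end{array}
\end{equation}
For ${\rm U}(N)$ all sources are independent. For the other groups let
$\epsilon=\theta\epsilon^{\rm T}$ be the unit matrix or the standard
symplectic unit, let $\Pi={\rm diag}\,(-1)^{|\mu|}$, and impose
\begin{equation}\label{sym}
\begin{aligned}
b&=\epsilon a^{\rm T}\;,&
Z_{\mu\nu}&=\theta(-1)^{|\mu||\nu|}Z_{\nu\mu}\;,\\
\bar b&=\Pi\bar a^{\rm T}\epsilon^{-1}\;,\quad&
\tZ_{\mu\nu}&=\theta(-1)^{|\mu||\nu|+|\mu|+|\nu|}\tZ_{\nu\mu}\;,
\end{aligned}
\end{equation}
where ${\rm T}$ is the plain transpose, without signs. With $D(Z,\tZ)$
the flat measure in the independent entries, define
\[
I_s=\int D(Z,\tZ)\,\SDet(1-Z\tZ)^{t}\,
 \exp\eta\Tr\big(\bar aZ\bar b+b\tZ a\big)\;,\qquad
 t=\eta(s-2n-2\theta)\;,
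\]
and let $c_s$ be its value at vanishing sources.

\medskip\noindent{\bf Theorem.} {\it In the range (\ref{range}) the
integral $I_N$ converges, $c_N\ne0$, and
\begin{equation}\label{cft}
\int_G dg\,\exp\eta\Tr\big(\bar aa\,g+g^{-1}b\bar b\big)=I_N/c_N\;,
\end{equation}
where $dg$ is the Haar measure of mass one. If $\nB\nF\ne0$, the Berezin
integral is taken in the coordinates (\ref{coord}) below.}

\medskip
Identities will be proved coefficient by coefficient in the sources.
Nothing is lost by this, since both sides are entire in the commuting
ones. The variants listed in \cite{z98} are recovered as follows.
\begin{enumerate}
\item For ${\rm U}(N)$ and $\nB=0$ there is no restriction on $N$, the
weight is $\Det(1+Z^\dagger Z)^{-N-2\nF}$, and (\ref{cft}) is the main
formula of \cite{z98}, with
$(\bar a,a,b,\bar b)=(\bar\psi_1,\psi_0,\bar\psi_0,\psi_1)$ and
$g=U^{\rm T}$. For $\nF=0$ it is the bosonic formula.
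\item For ${\rm O}(N)$ and $\nF=0$ one may integrate over ${\rm SO}(N)$
instead. Indeed $N>n$, so every real $a$ satisfies $aR=a$ for some
reflection $R$, and the two components of the group give the same power
series. The weight is $\Det(1-\bar ZZ)^{N/2-n-1}$. (The halves here and
in $\eta$ are missing from the display in \cite[Sect.~3]{z98}. They
appear in \cite{z21}.)
\item For mixed flavors and ${\rm U}(N)$, (\ref{range}) is the range
asserted in \cite{z98}. Coordinates have to be specified because a
Berezin integral on a noncompact domain depends on them through boundary
terms \cite{roth}. With the flat ones the formula is false for
${\rm U}(1)$ and $\nB=\nF=1$ \cite{z21}. Section 5 shows that they can
be used, with $Z_{\rm FF}$ integrated last, in the stable range, where
(\ref{range}) holds with $\nB$ in place of $n$.
\item The passage from groups to symmetric spaces in \cite{z98} is a
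reduction to (\ref{cft}) by a Gaussian integral. It does not depend on
how (\ref{cft}) is proved, and is not repeated here.
\end{enumerate}

Besides the standard rules of superanalysis \cite{ber}, only the
finiteness of some classical integrals \cite{hua} is used:
\begin{equation}\label{hua}
\int dy\,\Det(1+y^\dagger y)^{-2\eta(m-\theta)}<\infty\;,\qquad
\int_{z^\dagger z<1}dz\,\Det(1-z^\dagger z)^{-1/2}<\infty\;.
\end{equation}
Here $y$ runs over all, the skew, or the symmetric complex $m\times m$
matrices for $\theta=0,1,-1$, and $z$ is complex symmetric. The first
integral is the volume of a compact symmetric space.

\section{Proof for the Unitary Group}

Call a power series in the sources a {\it singlet} if it is unchanged by
$(a,b)\mapsto(ag,g^{-1}b)$ for all $g\in G$. Both sides of (\ref{cft})
are singlets. For an $N\times N$ matrix $h$ define even derivations by
\[
E_ha=ah\;,\qquad E'_hb=hb\;,
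\]
each annihilating the other sources. Write $E_{ij},E'_{ij}$ when $h$ is
the matrix unit $e_{ij}$. Thus
$E_{ij}=\sum_\mu a_{\mu i}\,\partial/\partial a_{\mu j}$, and
$\cN=\sum_iE_{ii}$ counts the degree in $a$. The equation to be used is
\begin{equation}\label{eq}
\cL_s\Phi=V\Phi\;,\qquad
\cL_s=\sum_{i,j}E_{ij}E'_{ji}+(s-N)\cN\;,\qquad
V=\Tr(\bar aab\bar b)\;.
\end{equation}

\paragraph{Step 1: uniqueness.} {\it For $\re s>N-1$ there is exactly
one singlet solution $\Phi_s$ of (\ref{eq}) that equals $1$ at $a=b=0$.}

Make the monomials in the sources orthogonal, with $\prod_x x^{k_x}$ of
squared norm $\prod_x k_x!$. Multiplication by a variable, even or odd,
is then adjoint to the left derivative, so $E_{ij}^\dagger=E_{ji}$. A
singlet polynomial $f$ satisfies $E'_hf=E_hf$ for all $h$. Hence
\begin{equation}\label{pos}
\langle f,\cL_Nf\rangle=\sum_{i,j}\|E_{ji}f\|^2
\ge\sum_i\langle f,E_{ii}^2f\rangle\ge\langle f,\cN f\rangle\;,
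\end{equation}
because $E_{ii}$ is diagonal with integer eigenvalues. Every monomial of
a singlet has equal degrees in $a$ and $b$, so the last term is positive
if $f\ne0$ vanishes at $a=b=0$.

On singlets $\cL_s$ acts as $\sum E_{ij}E_{ji}+(s-N)\cN$, which commutes
with $G$. It therefore preserves the finite-dimensional space of
singlets of a given degree that vanish at $a=b=0$, and by (\ref{pos}) it
is invertible there. Multiplication by the singlet $V$ raises the
degree, so (\ref{eq}) determines $\Phi_s$ recursively.

\paragraph{Step 2: the color side is $\Phi_N$.} Let
$S=\Tr(\bar aag+g^{-1}b\bar b)$. Then
\begin{equation}\label{ES}
E_hS=\Tr(g\bar aa\,h)\;,\qquad E'_hS=\Tr(h\,b\bar bg^{-1})\;,\qquad
\cL_NS=0\;.
\end{equation}
Since $\sum_{i,j}\Tr(Ae_{ij})\Tr(e_{ji}B)=\Tr AB$, this gives
\[
\cL_Ne^S=\Tr(g\bar aab\bar bg^{-1})\,e^S=Ve^S\;.
\]
Average over $g$ and apply Step 1.

\paragraph{Step 3: for large $\re s$, the flavor side is $c_s\Phi_s$.}
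Put $M=b\tZ a$, $\bar M=\bar aZ\bar b$ and $T=\Tr(\bar M+M)$. Then
\begin{equation}\label{ET}
E_hT=E'_hT=\Tr(Mh)\;,\qquad \cL_sT=s\Tr M\;,
\end{equation}
the latter because $\sum E_{ij}E'_{ji}T=N\Tr M$. Consequently
\begin{equation}\label{LT}
\cL_se^T=(\Tr M^2+s\Tr M)\,e^T\;.
\end{equation}
Now let $Q=ab$ and consider the even vector field $X$ given by
\[
XZ=Q\;,\qquad X\tZ=-\tZ Q\tZ\;,
\]
where $Z$ and $\tZ$ are differentiated as independent variables. Note
that $X(1-Z\tZ)=-(1-Z\tZ)Q\tZ$ and $\STr Q\tZ=\Tr M$. For the weight
$w=\SDet(1-Z\tZ)^t$ one finds
\begin{align}
XT&=V-\Tr M^2\;,\qquad Xw=-t\,w\Tr M\;,\nonumber\\
\dv X&=-\sum_{\mu,\nu}(-1)^{|\mu|+|\nu|}
 \big[(\tZ Q)_{\mu\mu}+(Q\tZ)_{\nu\nu}\big]=-2n\Tr M\;.\label{div}
\end{align}
As $t+2n=s$, adding these and comparing with (\ref{LT}) yields
\begin{equation}\label{key}
(X+\dv X)\big(we^T\big)=(V-\cL_s)\big(we^T\big)\;.
\end{equation}
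The left side is a total derivative. For large $\re s$ its integral is
zero: $w$ vanishes to high order on the boundary of the bosonic domain
and decays like a high power of $\|Z_{\rm FF}\|^{-1}$, while $e^T$ is a
polynomial in the FF blocks, which multiply only odd sources. Thus $I_s$
solves (\ref{eq}). At $a=b=0$ it reduces to $c_s$, by the symmetry
$(Z,\tZ)\mapsto(e^{i\varphi}Z,e^{-i\varphi}\tZ)$. Step 1 now gives
\begin{equation}\label{Is}
I_s=c_s\Phi_s\;.
\end{equation}

\paragraph{Step 4: descent to $s=N$.} The coefficients of $\Phi_s$ are
rational in $s$ and regular for $\re s>N-1$. If those of the integrand
of $I_s$ have integrable majorants, locally uniformly on $\re s\ge N$,
then $I_s$ is continuous on this half plane and holomorphic inside, and
(\ref{Is}) persists at $s=N$.

For bosons the domain is bounded and $|w|\le1$. For fermions $e^T$ is a
product of $2N$ factors $\exp(\xi H\chi)$, one for each diagonal entry
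of $\bar M$ and $M$, with odd vectors $\xi,\chi$ and $H=Z$ or
$-Z^\dagger$. The coefficients of such a factor are, up to sign, minors
of $H$. A minor is bounded by the product of the singular values that
exceed one, hence here by $\Det(1+Z^\dagger Z)^{1/2}$. The integrand is
therefore $O(\Det(1+Z^\dagger Z)^{-2\nF})$, and (\ref{hua}) applies. In
both cases $c_N>0$. This proves the theorem for ${\rm U}(N)$ with
flavors of one kind. \hfill$\Box$

\section{Orthogonal and Symplectic Groups}

Let $h^\tau=\epsilon h^{\rm T}\epsilon^{-1}$, so that
$G=\{g\in{\rm U}(N):g^\tau=g^{-1}\}$. The relations (\ref{sym}) give
$(\bar aa)^\tau=b\bar b$, $M^\tau=M$ and $\bar M^\tau=\bar M$. The
independent sources are now $a$ and $\bar a$, and $E_ha=ah$ entails
$E_hb=h^\tau b$. Set
\[
E'_h=E_{h^\tau}\;,\qquad
\cL_s=\sum_{i,j}E_{ij}E'_{ji}+(s-N-\theta)\cN\;,
\]
and include the factor $\eta=1/2$ in $S$ and $T$. The new term in
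$\cL_s$ compensates for the contraction
$\sum_{i,j}e_{ij}e_{ji}^\tau=\epsilon^{\rm T}\epsilon^{-1}=\theta$.

{\it Step 1.} Singlets still satisfy $E'_hf=E_hf$, since $h-h^\tau$ lies
in the complexified Lie algebra of $G$. In place of (\ref{pos}) one has
\[
\langle f,\cL_Nf\rangle\ge\sum_i\langle f,E_{ii}(E_{ii}-\theta)f\rangle
\ge\langle f,\cN f\rangle\;.
\]
The last inequality is clear for $\theta=-1$. For $\theta=1$ it holds
because a polynomial invariant under the coordinate reflections has even
degree in each color.

{\it Step 2.} Here $S=\Tr(g\bar aa)=\Tr(b\bar bg^{-1})$ and
$\sum E_{ij}E'_{ji}S=\theta S=\theta\cN S$. So (\ref{ES}) is unchanged.

{\it Step 3.} From $E_hM=Mh+h^\tau M$ and $M^\tau=M$ one gets
$E_hT=E'_hT=\Tr(Mh)$ and $\sum E_{ij}E'_{ji}T=(N+\theta)\Tr M$. So
(\ref{ET}) and (\ref{LT}) are unchanged. The field $X$ respects
(\ref{sym}), because $Q=a\epsilon a^{\rm T}$ and
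$\tZ Q\tZ=\theta(\tZ a)\epsilon(\tZ a)^{\rm T}\Pi$. The sum in
(\ref{div}) now runs over the independent entries, namely $\mu<\nu$, and
$\mu=\nu$ when $\theta(-1)^{|\mu|}=1$. With
$B_\mu=(\tZ Q)_{\mu\mu}=(Q\tZ)_{\mu\mu}$ it becomes
\[
\dv X=-\sum_\mu B_\mu\Big(\sum_{\nu\ne\mu}(-1)^{|\mu|+|\nu|}
 +1+\theta(-1)^{|\mu|}\Big)=-(n+\theta)\Tr M\;.
\]
Since $XT=\frac12(V-\Tr M^2)$ and $t+n+\theta=s/2$, equation (\ref{key})
holds with a factor $\frac12$ on the right, and (\ref{Is}) follows.

{\it Step 4.} For bosons, $\re t\ge0$ for ${\rm Sp}(N)$ and
$\re t\ge-1/2$ for ${\rm O}(N)$, so (\ref{hua}) suffices. For fermions
and ${\rm Sp}(N)$ the diagonal entries of $M$ and $\bar M$ agree in
pairs, which leaves $N$ factors $\exp(\xi H\chi)$. For ${\rm O}(N)$
there are $2N$ factors $\exp(\frac12\xi H\xi^{\rm T})$ with $H$ skew.
Their coefficients are Pfaffians, that is, square roots of minors.
Either way $e^T=O(\Det(1+Z^\dagger Z)^{N/2})$, and (\ref{hua}) applies.
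\hfill$\Box$

\section{Mixed Flavors}

Steps 1 to 3 were carried out for arbitrary $\nB,\nF$. What remains for
$\nB\nF\ne0$ is to find the majorant in Step 4 and to check that
$c_N\ne0$. Both are read off in coordinates in which the weight
factorizes. Put
\begin{equation}\label{coord}
Z=\begin{pmatrix}r_1zr_2+\sigma y^\dagger\rho&\sigma v\\
 u\rho&y\end{pmatrix},\qquad
\tZ=\begin{pmatrix}r_2z^\dagger r_1-\tilde\rho y\tilde\sigma&\tilde\rho u\\
 v\tilde\sigma&-y^\dagger\end{pmatrix},
\end{equation}
where $z^\dagger z<1$, the matrices
$\sigma,\tilde\sigma,\rho,\tilde\rho$ are odd, and
\[
u=(1+yy^\dagger)^{1/2},\quad v=(1+y^\dagger y)^{1/2},\quad
r_1=(1-\sigma\tilde\sigma)^{1/2},\quad r_2=(1-\tilde\rho\rho)^{1/2}.
\]
For $\theta\ne0$ one takes $z^{\rm T}=\theta z$, $y^{\rm T}=-\theta y$,
$\rho=\theta\sigma^{\rm T}$ and
$\tilde\rho=-\theta\tilde\sigma^{\rm T}$. Then $v=u^{\rm T}$ and
$r_2=r_1^{\rm T}$, and (\ref{sym}) holds.

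\paragraph{The weight.} Sort the rows and columns of
$\left(\begin{smallmatrix}1&Z\\ \tZ&1\end{smallmatrix}\right)$ by
parity. The result is
$\left(\begin{smallmatrix}A&\beta\\ \gamma&D\end{smallmatrix}\right)$,
where
\[
A=\left(\begin{smallmatrix}1&Z_{\rm BB}\\ \tZ_{\rm BB}&1
 \end{smallmatrix}\right),\quad
\beta=\left(\begin{smallmatrix}0&Z_{\rm BF}\\ \tZ_{\rm BF}&0
 \end{smallmatrix}\right),\quad
\gamma=\left(\begin{smallmatrix}0&Z_{\rm FB}\\ \tZ_{\rm FB}&0
 \end{smallmatrix}\right),\quad
D=\left(\begin{smallmatrix}1&y\\ -y^\dagger&1\end{smallmatrix}\right).
\]
Using $uy=yv$ one computes
\[
D^{-1}=\begin{pmatrix}u^{-2}&-yv^{-2}\\ y^\dagger u^{-2}&v^{-2}
 \end{pmatrix},\qquad
A-\beta D^{-1}\gamma=\begin{pmatrix}r_1^2&r_1zr_2\\
 r_2z^\dagger r_1&r_2^2\end{pmatrix},
\]
so that $\SDet(1-Z\tZ)=\Det(r_1r_2)^2\Det(1-z^\dagger z)/\Det v^2$. The
substitution (\ref{coord}) is triangular in the order $y$, odd
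variables, $z$. Its Berezinian is therefore the product of
$(\Det v^2)^{-2\eta\nB}$ from the odd variables and
$\Det(r_1r_2)^{2\eta(\nB+\theta)}$ from $z$. Thus $I_s$ is the integral
of $e^T$ against the density
\begin{equation}\label{dens}
\Det(1-z^\dagger z)^{t}\;\Det(1+y^\dagger y)^{-\eta(s+2\nF-2\theta)}\;
\Det(r_1r_2)^{2\eta\ell}\;,\qquad \ell=s-n-\theta+\nF\;.
\end{equation}
This is the integral meant in the theorem. For large $\re s$ it agrees
with the flat one used in Step 3. Indeed, at fixed $y$ the integrand,
extended by zero, then has compact support and as many derivatives as
Berezin's change of variables formula requires.

\paragraph{The majorant.} Each diagonal entry of $\bar M$ and $M$
depends on $y$ only through a term
\[
\xi H\chi\;,\qquad H=\begin{pmatrix}y&u\\ v&y^\dagger\end{pmatrix},
\]
with odd vectors $\xi,\chi$. With the color index suppressed, these are
$(\bar a_{\rm F},\bar a_{\rm B}\sigma)$ and
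$(\bar b_{\rm F},\rho\bar b_{\rm B})$ for $\bar M$, and
$(-b_{\rm B}\tilde\rho,b_{\rm F})$ and
$(\tilde\sigma a_{\rm B},-a_{\rm F})$ for $M$. For ${\rm O}(N)$, $\chi$
is $\xi^{\rm T}$ up to signs, and absorbing the signs makes $H$ skew. If
$y$ has singular values $y_k$, then $H$ has singular values
$(1+y_k^2)^{1/2}\pm y_k$, which are reciprocal in pairs. All minors of
$H$ are therefore at most $2^{\nF}\Det v$ in modulus. As in Step 4, the
coefficients of $e^T$ are $O(\Det(1+y^\dagger y)^{\eta N})$. By
(\ref{dens}), (\ref{range}) and (\ref{hua}) this gives the required
majorant on $\re s\ge N$.

\paragraph{The normalization.} By (\ref{dens}), $c_N$ is a positive
number times one or two Berezin integrals of
$\Det(1-\sigma\tilde\sigma)^\ell=\Det(1-\tilde\sigma\sigma)^{-\ell}$.
For a single row $\sigma_1$ and column $\tilde\sigma_1$, and an even
invertible matrix $C$,
\begin{align*}
\int\Det(C-\tilde\sigma_1\sigma_1)^{-\ell}
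&=\Det C^{-\ell}\int(1-\sigma_1C^{-1}\tilde\sigma_1)^{\ell}\\
&=\pm\,\ell(\ell-1)\cdots(\ell-\nF+1)\,\Det C^{-\ell-1}\;.
\end{align*}
(This is a form of Cayley's identity.) Integrating the rows in turn
gives $\pm\prod(\ell+j-k)$, with $0\le j<\nB$ and $0\le k<\nF$. At $s=N$
the smallest factor is $N-n-\theta+1$, which is positive by
(\ref{range}) and $N\ge1$. The proof of the theorem is complete.
\hfill$\Box$

\paragraph{Flat coordinates in the stable range.} It remains to justify
item 3 of Section 2. In flat coordinates
\[
w=\Det A^{t}\,\Det(D-\gamma A^{-1}\beta)^{-t}\;,
\]
and $A$ is Hermitian with spectrum in $(0,2)$. Write
$A^{-1}=\sum_\lambda\lambda^{-1}P_\lambda$, with spectral projectors of
rank $m_\lambda$. The entries of $P_\lambda\beta$ span a space of odd
linear forms of dimension at most $2\nF m_\lambda$, and so do those of
$\gamma P_\lambda$. For $\theta\ne0$ the two spaces coincide. Indeed,
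$K=\left(\begin{smallmatrix}0&1\\ \theta&0\end{smallmatrix}\right)$
satisfies $KA=A^{\rm T}K$, hence $KP_\lambda=P_\lambda^{\rm T}K$, and
the rows of $\gamma$ are those of $\beta^{\rm T}K$ up to sign and order.

In all cases, then, a product of more than $2\eta\nF m_\lambda$ entries
of $\gamma P_\lambda\beta$ vanishes, and at fixed $y$ the coefficients
of $w$ are $O(\Det A^{\re t-2\eta\nF})$. For $\re s\ge N$ the exponent
is at least $\eta(N-2\nB-2\theta)$, so in the stable range this bound is
integrable over $Z_{\rm BB}$. The agreement of the two integrals at
fixed $y$ therefore extends from large $s$ to $s=N$. \hfill$\Box$

\section{The Case Needed for Quantum Maps}

The phase average of a quantum map is treated in \cite{z98} by taking
$G={\rm U}(1)$, with $\nB=\nF$ equal to the dimension of Hilbert space.
This case lies outside the stable range. It has $n=0$, however, so the
theorem covers it, and (\ref{coord}) supplies the boundary terms that
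the flat measure lacks.

As a check take $\nB=\nF=1$. The density (\ref{dens}) is
\[
(1-|z|^2)\,(1+|y|^2)^{-3}\,(1-\sigma\tilde\sigma)^2\,
(1-\tilde\rho\rho)^2\;,
\]
with normalized moments $\langle|z|^2\rangle=\frac13$,
$\langle|y|^2\rangle=1$ and
$\langle\sigma\tilde\sigma\rangle=\langle\tilde\rho\rho\rangle=-\frac12$.
Hence
$\langle Z_{\rm BB}\tZ_{\rm BB}\rangle=\frac13\cdot\frac94+\frac14=1$,
which is the phase average of $e^{i\varphi}e^{-i\varphi}$, as
(\ref{cft}) demands. No claim is made here about the later steps of
\cite{z98}, such as the heuristic zero mode approximation.

\end{document}
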